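# Understanding the Limits of Fact Salience: Tight Bounds for a One-Layer Transformer with Shared Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosal, Hashimoto and Raghunathan (2024) explain how finetuning data affects factuality through *fact salience*, an entry of the value matrix of a one-layer, single-head transformer. They propose pretraining frequency as a proxy for it. We determine how far their salience and memorization theorems can be strengthened when $R$ relations share $A$ answers. Our impossibility results hold for every training algorithm.

(i) Suppose each subject's $R$ distinct answers are matched to the relations at random, and let the number of subjects grow. If salience ranks each subject's facts by frequency, the optimal accuracy tends to $(1+\frac12+\dots+\frac1R)/R$. If it may misorder a fraction $\eta$ of same-subject pairs, the optimum is $\Theta((\log R)/R+\sqrt\eta)$. Perfect recall requires $\eta\ge\frac12-o(1)$.

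(ii) Let $m=\min\{A,R\}$. On uniformly random facts about many subjects, value columns of range $B$ allow an optimal pretraining loss of $\log(m/\sqrt B)\pm O(1)$. This holds for $B$ between a multiple of the log vocabulary size and $m^2$.

(iii) Memorizing every dataset with unit margin takes range $\Theta(Am)$. When $R\ge A$, the infimum is exactly $(A-1)^2$.

## 1 Introduction

Language models recall popular facts more reliably than obscure ones (Kandpal et al., 2023), and finetuning on poorly known facts can damage their factuality (Gekhman et al., 2024; Ghosal et al., 2024). Choosing finetuning data therefore calls for a measure of how well a fact is stored.

Ghosal et al. supply such a measure for a one-layer transformer. The *salience* of a fact is the weight that the value matrix places on its answer, given its subject. Two results support the definition. Their Theorem A.1 states that the model can memorize any dataset, and its proof uses the value matrix alone. Their Theorem 4.6 bounds salience from below by a multiple of the fact's pretraining count, provided the weights stay small. Can these be strengthened to say that a model which has learned its facts holds them in moderate weights, with more frequent facts more salient?

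In this work, we show that they cannot once relations share answers, as *place of birth* and *place of death* do. The model can still memorize such data, but it must use attention to do so. This constrains the order of a subject's saliences and forces the weights to be large. Section 3 shows the mechanism on four facts.

In Section 4.1, we find the trade-off between accuracy and agreement of salience with frequency, for randomly matched answers and many subjects. It is tight up to constants everywhere and exact at both ends. At full accuracy, frequency does no better than a coin flip at predicting which of two facts about a subject is more salient.

In Sections 4.2 and 4.3, we find how large the weights must be. The main step shows that, when values have range $B$, a real-valued attention score contributes only $O(\sqrt B)$ distinguishable choices. This remains true when the subject's value vector is fitted to its facts. We obtain matching bounds for the loss on random data, for the fraction of such data stored with a margin, and for worst-case memorization.

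## 2 Preliminaries and Setup

**Fact Tables.** There are $S$ subjects, $R\ge2$ relations and $A\ge2$ answers, each a token of a vocabulary $\mathcal T$. A *table* gives an answer $a_{sr}\in[A]$ for each subject $s$ and relation $r$. The *row* of $s$ is $(a_{s1},\dots,a_{sR})$. We write $m=\min\{A,R\}$ and $H_R=\sum_{j\le R}1/j$. Logarithms are natural.

**The One-Layer Transformer.** We use the model of Ghosal et al. without change. It has one-hot embeddings $\phi$, a value matrix $W_V$ and a key-query matrix $W_{KQ}$. Put $u_s=W_V\phi(s)$ and $v_r=W_V\phi(r)$. The logits on the prompt $(s,r)$ are
$$
z_{sr}=\alpha_{sr}u_s+(1-\alpha_{sr})v_r=\frac{u_s+\lambda_{sr}v_r}{1+\lambda_{sr}},
$$
where $\alpha_{sr}=1/(1+\lambda_{sr})$ is the attention on the subject and
$$
\lambda_{sr}=\exp\big(\phi(r)^\top W_{KQ}\phi(r)-\phi(s)^\top W_{KQ}\phi(r)\big).
$$
Each pair $(s,r)$ has its own entry of $W_{KQ}$. A *model* is therefore an arbitrary choice of vectors $u_s,v_r$ and numbers $\lambda_{sr}>0$. The salience of the fact $(s,r,a)$ is $u_s(a)$.

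**Recall, Margin and Loss.** A fact is *recalled* if its answer has the unique largest logit, and $\mathrm{Acc}$ is the fraction of facts recalled. A fact is *stored with margin* if its logit exceeds all others by at least $1$. This holds, for example, when the answer has softmax probability at least $3/4$. We write $\mathrm{Loss}$ for the mean cross-entropy over the table.

**Value Range.** A model has *range at most $B$* if any two entries in the same column of $W_V$ differ by at most $B$.

## 3 A Synthetic Example

Suppose subject 1 was born in Paris and died in Rome, while subject 2 was born in Rome and died in Paris. Let relation 1 be birth and relation 2 be death. Write $U_s=u_s(\text{Paris})-u_s(\text{Rome})$, and define $V_r$ from $v_r$ in the same way. All four facts are recalled only if
$$
U_1+\lambda_{11}V_1>0,\quad U_1+\lambda_{12}V_2<0,\quad U_2+\lambda_{21}V_1<0,\quad U_2+\lambda_{22}V_2>0 .
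$$

**The Value Matrix Alone Does Not Suffice.** If $W_{KQ}=0$, every $\lambda_{sr}$ equals $1$. The outer inequalities then make $U_1+U_2+V_1+V_2$ positive, and the inner ones make it negative. This exposes a gap in the proof of Theorem A.1 of Ghosal et al. That proof takes $W_{KQ}=0$ and asserts that only one answer occurs both with a given subject and with a given relation.

**Attention Can Hold the Facts.** Take $U_1=U_2=-1$ and $V_1=V_2=1$. Set $\lambda_{sr}=2$ when the answer is Paris and $\lambda_{sr}=1/2$ when it is Rome. All four inequalities hold. Theorem 4.7 extends this construction, so the statement of their Theorem A.1 remains true.

**Salience Cannot Follow Frequency.** Suppose births are mentioned more often than deaths. If salience respects this, then $U_1\ge0\ge U_2$. The second inequality gives $V_2<0$ and the fourth gives $V_2>0$. So every model that recalls all four facts makes the rarer fact strictly more salient for some subject.

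## 4 Theoretical Analysis of Salience and Memorization

### 4.1 Popularity Versus Salience

Adding a constant to $u_s$ changes every salience of $s$ and no prediction. Accuracy therefore cannot constrain comparisons of salience across subjects, and we compare facts about the same subject.

**Assumption 4.1 (Shuffled Answers).** Each subject $s$ has a fixed set of $R$ distinct answers and fixed, pairwise distinct pretraining counts $n_{s1},\dots,n_{sR}$. Its answers are assigned to the relations by a uniformly random bijection, independently across subjects.

The answer sets and counts are otherwise arbitrary.

**Definition 4.2 (Inversion Rate).** Two facts about one subject are *inverted* if the one with the smaller count has strictly larger salience. $\mathrm{Inv}$ is the fraction of the $S\binom R2$ same-subject pairs that are inverted.

**Theorem 4.3 (Recall forces inversions).** *Under Assumption 4.1, let $\delta=\sqrt{RA\log A/S}$. With probability at least $1-RA^{-RA}$, every model satisfies the following.*

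*(a) If $\mathrm{Inv}=0$, then $\mathrm{Acc}\le H_R/R+\delta$.*

*(b) $\mathrm{Acc}\le\frac34+\frac12\mathrm{Inv}+\delta$.*

*(c) $\mathrm{Acc}\le250\big(H_R/R+\sqrt{\mathrm{Inv}}\big)+\delta$.*

**Theorem 4.4 (The three bounds are tight).** *Under Assumption 4.1, each of the following is achieved by a model chosen from the table, possibly at random.*

*(a) $\mathrm{Inv}=0$ and $\mathbb E\,\mathrm{Acc}=H_R/R$.*

*(b) $\mathbb E\,\mathrm{Inv}=\eta$ and $\mathbb E\,\mathrm{Acc}=\frac34+\frac\eta2$, for any given $\eta\in[\frac12-\frac2{R^2},\frac12]$.*

*(c) $\mathrm{Inv}\le\eta$ and $\mathbb E\,\mathrm{Acc}\ge\frac13(H_R/R+\sqrt\eta)$, for any given $\eta\in[0,1]$.*

The proofs are in Appendix A.2. They start from one observation: a fact is recalled only if its relation's value vector prefers its answer to every answer that is at least as salient. If salience follows frequency, the $j$-th most frequent fact must win a contest among $j$ exchangeable answers, which happens with probability $1/j$.

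**Frequency as a Proxy.** By Theorem 4.3(b), full recall implies $\mathrm{Inv}\ge\frac12-2\delta$. In the other direction, as $S\to\infty$, a model without inversions is limited to accuracy $3/4$ with two relations and about $0.29$ with ten. Theorem 4.6 of Ghosal et al. is a one-sided bound, and these results do not contradict it. They show that it cannot be upgraded to a monotone relationship in an accurate model. For $R=2$, part (b) gives the entire trade-off.

### 4.2 Memorization with Bounded Values

We next ask how much a model can learn under a bound on its values, with attention left unrestricted. Put
$$
\rho=\frac{\sqrt B}{A}+\frac{B^{1/4}}{\sqrt R}.
$$

**Theorem 4.5 (Limits of bounded values).** *Let the answers $a_{sr}$ be independent and uniform on $[A]$. Let $B\ge1$ and $S\ge A\sqrt R\log(3AB)$. With probability at least $1-e^{-S}$, every model of range at most $B$ stores at most a fraction $400\rho$ of the facts with margin, and has*
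$$
\mathrm{Loss}\ge\log\frac{m}{\sqrt B}-17 .
$$

**Theorem 4.6 (Matching constructions).** *If $B\ge6\log|\mathcal T|$, every table has a model of range at most $B$ with*
$$
\mathrm{Loss}\le\max\Big\{0,\log\frac m{\sqrt B}\Big\}+3 .
$$
*If $B\ge6$ and the answers are independent and uniform, a model of range at most $B$ can store with margin an expected fraction at least $\frac1{18}\min\{1,\rho\}$ of the facts.*

We prove these in Appendices A.3 and A.4. The constants are not optimized, and Theorem 4.5 is informative only for large $m$.

**Why Parameter Counting Is Not Enough.** When $A\gg R$, each subject has $A$ value parameters for only $R$ facts. Nevertheless, storing half the facts with margin requires range $\Omega(R^2)$ for large $R$. The proof shows that a stored row is determined by its multiset of answers and one of $O(\sqrt B)$ symbols per fact.

**Scope of the Salience Bound.** Theorem 4.6 of Ghosal et al. bounds the entries of $W_V$ by $C_V$. For a fact seen $n$ times, it requires the subject to appear at most $ne^{-C_{KQ}}(|\mathcal T|-1)/(2e^{C_V})$ times, where $C_{KQ}>0$. The subject appears at least $n$ times, so $C_V\le\log|\mathcal T|$. We may thus apply Theorem 4.5 with $B=2\log|\mathcal T|$. On its random tables, every model covered by their bound has
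$$
\mathrm{Loss}\ge\log m-\tfrac12\log\log|\mathcal T|-O(1).
$$
For comparison, guessing uniformly among the subject's own answers has loss at most $\log m$.

### 4.3 The Cost of Memorizing Every Fact

Let $B^*(A,R)$ be the infimum of those $B$ for which every table, with any number of subjects, can be stored entirely with margin by a model of range at most $B$.

**Theorem 4.7 (Worst-case memorization).** *For all $A,R\ge2$,*
$$
\tfrac16(A-1)(m-1)\le B^*(A,R)\le\min\{4Am,(A-1)^2\}.
$$
*If $R\ge A$, then $B^*(A,R)=(A-1)^2$.*

The proof is in Appendix A.5. The lower bounds use the table containing all $A^R$ rows.

**Role of Shared Answers.** If the relations have disjoint answer sets, range $2$ suffices: take balanced attention, and let $u_s$ and $v_r$ be twice the indicators of the answers seen with $s$ and $r$. With just two relations sharing their answers, the worst-case cost is already linear in $A$.

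**Remark: Memorization Without Salience.** The construction that approaches $(A-1)^2$ uses the same value matrix for every table. Its saliences carry no information about the data, yet its range is worst-case optimal when $R\ge A$.

## 5 Related Works

**Frequency, Finetuning and Factuality.** The model, the definition of salience and the two theorems we examine are due to Ghosal et al. (2024). Gekhman et al. (2024) and Kaplan et al. (2026) study empirically how finetuning induces hallucination. Xu and Chen (2025) analyze pretraining and finetuning in a one-layer transformer with an MLP, and tie extraction to the coverage of relation templates. These works concern particular training procedures, whereas our bounds constrain the outcome of any procedure.

**Capacity for Factual Recall.** Nichani et al. (2025) prove near-optimal parameter counts for one-layer transformers, assuming that relations have disjoint answer sets. The closest work on shared answers is Ravfogel et al. (2026). They construct models with learned embeddings and either an MLP or $R$ heads, and prove a bit-counting lower bound for multi-hop recall. Giorlandino et al. (2026) give sharp asymptotics for linear associative memories, and Chughtai et al. (2024) find additive subject and relation contributions in language models. We study a single head with ample parameters, where the limits concern the size and order of the weights. We know of no earlier bounds of this kind for this model.

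**Sources of the Techniques.** The independence of relative ranks in Appendix A.2 is the classical argument for records (Rényi, 1962). Cancelling a potential over a rearrangement is the idea behind cyclical monotonicity (Rockafellar, 1966). Our code for attention scores adapts Minty's (1962) parametrization of a monotone relation by the sum of its coordinates. A related device gives square-root bounds for approximating convex bodies (Dudley, 1974). Selecting an item by a tangent to a parabola is a standard geometric construction.

## 6 Discussion

With shared, randomly assigned answers and many subjects, the one-layer transformer cannot both recall its facts and rank each subject's facts by frequency. For large $m$, it also cannot reach low loss with the logarithmic weights that the existing salience bound requires, unless the vocabulary is exponentially large. A measure of how well such a model knows a fact must take $W_{KQ}$ into account. This matters for finetuning, since the entry $\phi(s)^\top W_{KQ}\phi(r)$ is not used once $r$ is replaced by a new question token.

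Our results concern one head, two-token prompts and orthogonal embeddings. They leave open how salience varies with popularity across subjects under a given optimizer, which is the comparison behind the experiments of Ghosal et al. They also do not show that gradient descent finds our constructions.

## A Theory Appendix

### A.1 Notations and Setup

Shifting a column of $W_V$ by a constant changes no logit difference. In lower bounds for range $B$, we therefore assume $u_s,v_r\in[0,B]^A$ on the answer coordinates.

When a construction specifies only the answer coordinates of a column, the other coordinates are set to their minimum. A non-answer token then scores no higher than any answer. Since $A\ge2$, this preserves recall, margin and range. Unspecified columns are zero.

We use Hoeffding's (1963) inequality in the following form. The average of $n$ independent variables in $[0,1]$ exceeds its expectation by $\epsilon$ with probability at most $e^{-2n\epsilon^2}$. The same bound holds for the lower tail, and for sampling without replacement.

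### A.2 Results on Popularity and Salience

**Proof of Theorem 4.3.**

*Step 1: Reduction to orderings.* Fix a total order $\succ_r$ on $[A]$ for each relation. For one subject, number its facts $1,\dots,R$ by decreasing count. Let fact $j$ have relation $r_j$ and answer $x_j$.

A *listing* is an ordering of these facts. Its *inversions* are the pairs $i<j$ with $j$ listed before $i$. Call $j$ *unblocked* if $x_j\succ_{r_j}x_i$ for every $i$ listed before $j$. For $k\in[R]$, define
$$
\Phi_k=\max_{\text{listings}}\Big(\#\text{unblocked facts}-\frac{\#\text{inversions}}k\Big)\in[0,R].
$$
Write $\Phi_k^s$ for its value at subject $s$. These variables are independent across subjects. By Hoeffding's inequality, their average exceeds its expectation by $R\delta$ with probability at most $e^{-2S\delta^2}=A^{-2RA}$. There are at most $A^{RA}$ choices of the orders and $R$ choices of $k$. So with probability at least $1-RA^{-RA}$, no such deviation occurs.

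Now take any model. Let $\succ_r$ order the answers by $v_r$, breaking ties arbitrarily. List each subject's facts by decreasing salience, with ties in order of index. The inversions of the listing are exactly the inverted pairs of Definition 4.2.

If $j$ is recalled and $i$ is listed earlier, then $u_s(x_i)\ge u_s(x_j)$, which forces $v_{r_j}(x_j)>v_{r_j}(x_i)$. Recalled facts are thus unblocked, and
$$
R\,\mathrm{Acc}-\frac1k\binom R2\mathrm{Inv}\le\frac1S\sum_s\mathbb E\Phi^s_k+R\delta. \tag{1}
$$
The expectations treat the orders as fixed. We bound them for arbitrary fixed orders.

*Step 2: Independent ranks.* The *blockers* of $j$ are the indices $i<j$ with $x_i\succ_{r_j}x_j$. Let $Y_j$ be their number.

Condition on $x_{j+1},\dots,x_R$. This determines $Y_{j+1},\dots,Y_R$ and the set $\{x_1,\dots,x_j\}$, in which $x_j$ is uniform. Hence the $Y_j$ are independent, and $Y_j$ is uniform on $\{0,\dots,j-1\}$. Given $x_j$ as well, the blockers form a uniformly random $Y_j$-subset of $[j-1]$.

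An unblocked fact $j$ precedes all its blockers, so it is the larger index in at least $Y_j$ inversions. Therefore
$$
\Phi_k\le\sum_j\max\{0,1-Y_j/k\}.
$$
This gives $\mathbb E\Phi_1\le H_R$. Since $\sum_j\mathbb EY_j=R(R-1)/4$, it also gives $\mathbb E\Phi_{R-1}\le3R/4$. Substituting in (1) proves (a) and (b).

*Step 3: Listings with few inversions.* Call $j$ *exceptional* if $Y_j=0$ or if fewer than $Y_j/4$ of its blockers are at most $\lfloor j/2\rfloor$. At least half of $[j-1]$ lies in that range. By Hoeffding's inequality without replacement,
$$
\Pr(j\text{ is exceptional})\le\frac1j\sum_{y\ge0}e^{-y/8}\le\frac9j .
$$
So the number $X$ of exceptional facts satisfies $\mathbb EX\le9H_R$.

Consider a listing with $I$ inversions and an unblocked, non-exceptional fact $j$. The set $\{\lfloor j/2\rfloor+1,\dots,j\}$ has at least $j/2$ members, so one of two cases holds.

- At least $j/4$ of them are listed after $j$. Then $j$ is the larger index in at least $j/4$ inversions. If $n$ facts are of this kind, then $I\ge n(n+1)/8$, so $n\le\sqrt{8I}$.
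- At least $j/4$ of them are listed no later than $j$. Each forms an inversion with each blocker of $j$ that is at most $\lfloor j/2\rfloor$. Hence $I\ge jY_j/16$.

Put $N(t)=\#\{j:1\le jY_j\le t\}$. The listing has at most $X+\sqrt{8I}+N(16I)$ unblocked facts.

*Step 4: A bound for all $I$ at once.* $N(t)$ is a sum of independent indicators, so
$$
\operatorname{Var}N(t)\le\mathbb EN(t)\le\sum_{j\ge1}\min\{1,t/j^2\}\le2\sqrt t .
$$
Let $Z=\sup_{l\ge1}2^{-l}|N(4^l)-\mathbb EN(4^l)|$. Then $\mathbb EZ^2\le\sum_{l\ge1}2^{1-l}=2$.

We have $N(t)=0$ for $t\le1$. For larger $t$, rounding up to a power of $4$ gives $N(t)\le(4+2Z)\sqrt t$. Every listing therefore has at most $X+(19+8Z)\sqrt I$ unblocked facts. Since $c\sqrt I-I/k\le kc^2/4$,
$$
\mathbb E\Phi_k\le9H_R+\tfrac k4(19+8\sqrt2)^2\le9H_R+241k .
$$
Let $\bar I=\binom R2\mathrm{Inv}$, and take $k=\lfloor\sqrt{\bar I}\rfloor+1\le R$ in (1). We obtain
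$$
R\,\mathrm{Acc}\le9H_R+241+242\sqrt{\bar I}+R\delta ,
$$
which implies (c). ∎

**Proof of Theorem 4.4.** We first realize an arbitrary listing. Take $v_r(a)=a$ for all $r$. If a subject's answers are listed as $b_1,\dots,b_R$, set
$$
u_s(b_i)=-\Big(\max_{l\le i}b_l\Big)^2-\frac i{2R},
$$
and set $u_s(a)=-A^2-1$ for the other answers. Salience strictly decreases along the listing, and $u_s(a)\le-a^2$ for all $a$.

Give the fact with answer $b$ the attention ratio $\lambda=2b$. Every $a\ne b$ has
$$
u_s(a)+2ba\le b^2-(a-b)^2\le b^2-1 .
$$
If $b$ is a left-to-right maximum of the listing, its own score is at least $b^2-\frac12$, so it is recalled. All other facts are blocked. Thus the recalled facts are exactly the left-to-right maxima.

(a) List by decreasing count. Fact $j$ is a left-to-right maximum with probability $1/j$.

(b) List by increasing answer. Then $\mathrm{Acc}=1$ and $\mathbb E\,\mathrm{Inv}=\frac12$. With probability $1/R$, a subject's rarest fact is listed first. In that event, move it to the end with probability $\theta\in[0,1]$. The move loses one recalled fact and removes $R-1$ inversions. Hence $\mathbb E\,\mathrm{Acc}=1-\theta/R^2$ and $\mathbb E\,\mathrm{Inv}=\frac12-2\theta/R^2$.

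(c) Let $n=\lfloor R\sqrt\eta\rfloor$. List the $n$ most frequent facts by increasing answer, followed by the rest by decreasing count. Then $\mathrm{Inv}\le\binom n2/\binom R2\le\eta$. The expected number recalled per subject is
$$
n+H_R-H_n\ge\max\{n,H_R\}\ge\tfrac13(n+1+H_R)\ge\tfrac13(R\sqrt\eta+H_R).\qquad∎
$$

### A.3 Proof of Theorem 4.5

**Lemma A.1 (Square-root inequality).** *Let $\alpha,\alpha'>0$, $0\le t\le2B\alpha$ and $0\le t'\le2B\alpha'$. If $(\alpha-\alpha')(t-t')\ge0$, then*
$$
\frac{(\alpha-\alpha')(t-t')}{\alpha+\alpha'}\le2\big(\sqrt{2B\alpha}-\sqrt{2B\alpha'}\big)\big(\sqrt t-\sqrt{t'}\big).
$$

*Proof.* Factor $\alpha-\alpha'$ and $t-t'$ as differences of squares, and use
$$
(\sqrt\alpha+\sqrt{\alpha'})(\sqrt t+\sqrt{t'})\le\sqrt{2B}\,(\sqrt\alpha+\sqrt{\alpha'})^2\le2\sqrt{2B}\,(\alpha+\alpha').\qquad∎
$$

Fix $v_1,\dots,v_R\in[0,B]^A$ and a partition of $[A]$ into at most $J$ classes. For $E\subseteq[R]$, call a word $x\in[A]^E$ *feasible* if there are $u\in[0,B]^A$ and $\lambda_r>0$ such that
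$$
u(x_r)-u(b)+\lambda_r\big(v_r(x_r)-v_r(b)\big)\ge\tfrac12(1+\lambda_r) \tag{2}
$$
for all $r\in E$ and all $b\ne x_r$ in the class of $x_r$. Restrictions of feasible words are feasible.

**Lemma A.2 (Encoding attention).** *For $B\ge1$, at most $(4J\sqrt B)^{|E|}$ feasible words on $E$ have any given multiset of entries.*

*Proof.* Fix a witness $(u,\lambda)$ for each feasible word $x$. Put $\alpha_r=1/(1+\lambda_r)$ and
$$
t_r=\max_{b\text{ in the class of }x_r}v_r(b)-v_r(x_r)\in[0,B].
$$
If $t_r>0$, applying (2) to the maximizer gives $\lambda_rt_r\le B$. In all cases, then, $t_r\le2B\alpha_r$.

Encode position $r$ by the class of $x_r$ and the integer part of
$$
y_r=\sqrt{2B\alpha_r}+\sqrt{t_r}.
$$
There are at most $J((1+\sqrt2)\sqrt B+1)\le4J\sqrt B$ codes per position.

Suppose two distinct feasible words $x,x'$ have the same multiset and the same codes. Let $D$ be the set of positions where they differ. For $r\in D$, the two answers share a class, so $v_r(x_r)-v_r(x'_r)=t'_r-t_r$.

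Sum (2) over $r\in D$ with $b=x'_r$. The terms in $u$ cancel, because the two words have the same multiset on $D$. Adding the corresponding inequality for $x'$ gives
$$
\sum_{r\in D}(\lambda'_r-\lambda_r)(t_r-t'_r)\ge\frac12\sum_{r\in D}(2+\lambda_r+\lambda'_r).
$$
So some $r\in D$ satisfies
$$
\frac12\le\frac{(\lambda'_r-\lambda_r)(t_r-t'_r)}{2+\lambda_r+\lambda'_r}=\frac{(\alpha_r-\alpha'_r)(t_r-t'_r)}{\alpha_r+\alpha'_r}.
$$
By Lemma A.1 and the inequality $2pq\le(p+q)^2/2$, the right side is at most $(y_r-y'_r)^2/2$. This is less than $1/2$ because $\lfloor y_r\rfloor=\lfloor y'_r\rfloor$, a contradiction. ∎

**Proof of Theorem 4.5.**

*Step 1: A union bound.* For a positive integer $J$, put
$$
\rho_J=\frac{J\sqrt B}A+\Big(\frac{J\sqrt B}R\Big)^{1/2},\qquad M=\lceil100\rho_JSR\rceil,\qquad q=\frac M{SR}.
$$
Call the table *$J$-bad* if there are relation vectors with entries in $[0,B]\cap\frac12\mathbb Z$, a partition into at most $J$ classes, and a set of $M$ cells on which every row is feasible. This is impossible if $M>SR$, and in particular if $J>A$.

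The vectors and the partition can be chosen in at most
$$
(3B)^{RA}A^A\le(3AB)^{RA}\le e^{S\sqrt R}
$$
ways. There are $\binom{SR}M$ sets of cells. The multisets of all rows are described by $SA$ counts that sum to $M$, giving at most $\binom{M+SA}M$ choices. Given all of this, Lemma A.2 leaves at most $(4J\sqrt B)^M$ fillings of the cells, each of probability $A^{-M}$.

Using $\binom nM\le(en/M)^M$,
$$
\Pr(J\text{-bad})\le e^{S\sqrt R}\left[4e^2\Big(\frac{J\sqrt B}{qA}+\frac{J\sqrt B}{q^2R}\Big)\right]^M .
$$
Since $q\ge100\rho_J$, the bracket is at most $4e^2\cdot0.0101<e^{-1}$. Also $M\ge100S\sqrt R$, so the probability is at most $e^{-99S}$. Summing over $J\le A\le S$, with probability at least $1-e^{-S}$ the table is not $J$-bad for any $J$. Assume this from now on.

*Step 2: Facts with few rivals.* Take a model of range at most $B$. A *rival* of a fact is another answer whose logit is greater than the correct logit minus $1$. For an integer $K\ge1$, let $F_K$ be the fraction of facts with fewer than $K$ rivals.

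Place the answers independently and uniformly into $2K$ classes. Each such fact has no rival in its class with probability at least $1/2$. Some partition therefore leaves at least $F_KSR/2$ facts with no rival in their class.

Round each $v_r$ down to multiples of $1/2$. Logit differences change by at most $1/2$, so these facts satisfy (2). Since the table is not $2K$-bad,
$$
F_K\le200\rho_{2K}\le400\rho_K. \tag{3}
$$
The case $K=1$ proves the claim about margin, because $\rho_1=\rho$.

*Step 3: The loss.* Suppose a fact has loss at most $\theta\ge0$. Its answer and each of its rivals have probability greater than $e^{-\theta-1}$. It therefore has fewer than $\lfloor e^{\theta+1}\rfloor$ rivals.

Put $\xi=e^{\theta+1}\sqrt B/m$ and $\theta_0=\log(m/\sqrt B)-1-2\log800$. By (3), the fraction of such facts is at most
$$
\min\{1,400(\xi+\sqrt\xi)\}\le800\sqrt\xi=e^{(\theta-\theta_0)/2}.
$$
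If $\theta_0>0$, then
$$
\mathrm{Loss}\ge\int_0^{\theta_0}\big(1-e^{(\theta-\theta_0)/2}\big)\,d\theta\ge\theta_0-2\ge\log\frac m{\sqrt B}-17 .
$$
If $\theta_0\le0$, the claimed bound is negative and holds trivially. ∎

### A.4 Proof of Theorem 4.6

Let $L=\lfloor\sqrt{B/6}\rfloor$. Under either hypothesis $B\ge6$, so $L\ge\max\{1,\sqrt B/5\}$.

Give every token $a$ a color $c(a)\in\{L+1,\dots,2L\}$, and set
$$
u^\circ(a)=-c(a)^2,\qquad v^\circ(a)=-(3L-c(a))^2 .
$$
Both vectors have range at most $3L^2\le B/2$. For a fact whose answer has color $j$, choose $1-\alpha=j/(3L)$. Both attention weights are then at least $1/3$, and
$$
\alpha u^\circ(a)+(1-\alpha)v^\circ(a)=-(c(a)-j)^2+j^2-3Lj. \tag{4}
$$
Each construction starts from $u_s=u^\circ$ and $v_r=v^\circ$. It adds a bonus of at most $B/2$ to some coordinates, so the range stays at most $B$.

*Loss.* Choose the colors independently and uniformly. Add $3\log|\mathcal T|$ to $u_s(a)$ for each of the at most $m$ answers in the row of $s$. Every token outside the row then trails the correct answer by at least $\log|\mathcal T|$.

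Let $p$ be the probability given to the correct answer. By (4) and $\sum_{i\in\mathbb Z}e^{-i^2}<2$,
$$
\mathbb E[1/p]\le1+\frac{2m}L+1\le2+\frac{10m}{\sqrt B}.
$$
By Jensen's inequality, some coloring has $\mathrm{Loss}\le\log(2+10m/\sqrt B)$. This proves the claim, since $\log12<3$.

*Margin, first construction.* Give $\min\{A,L\}$ answers distinct colors, and add $3$ to their coordinates in every $u_s$. For a fact with one of these answers, every other token either has a different color or lacks the bonus. The fact is thus stored with margin. The expected fraction of such facts is at least $\frac15\min\{1,\sqrt B/A\}$.

*Margin, second construction.* Let $G=\lceil\sqrt{2R/L}\rceil$. Choose all colors, and a group $\gamma(\cdot)\in[G]$ for each answer and each relation, independently and uniformly. Call a fact $(s,r,a)$ *matched* if $\gamma(a)=\gamma(r)$. Add $3$ to $v_r(a)$ whenever $\gamma(a)=\gamma(r)$. Add $3$ to $u_s(a)$ if $a$ is the answer of at least one matched fact of $s$.

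A matched fact $(s,r,a)$ receives both bonuses and maximizes (4). It is stored with margin unless some $b\ne a$ has the same color and also receives both bonuses. That requires a relation $r'$ with $b=a_{sr'}\ne a$, $\gamma(r')=\gamma(b)=\gamma(r)$ and $c(b)=c(a)$. Given that the fact is matched, this has probability at most $R/(G^2L)\le\frac12$.

Each fact is therefore stored with margin with probability at least
$$
\frac1{2G}\ge\frac1{13}\min\Big\{1,\frac{B^{1/4}}{\sqrt R}\Big\}.
$$
The better of the two constructions achieves $\frac1{18}\min\{1,\rho\}$. ∎

### A.5 Proof of Theorem 4.7

**Upper Bounds.** Take $u_s(a)=-(a-1)^2$ and $v_r(a)=-(A-a)^2$. For a fact with answer $b$, choose $1-\alpha=(b-1)/(A-1)$. The logit of $a$ is $-(a-b)^2$ plus a constant, so the margin is $1$. For $b\in\{1,A\}$, this choice has $\alpha\in\{0,1\}$. Scaling the values by $1+\epsilon$ lets us move $\alpha$ into $(0,1)$ and keep the margin. Hence $B^*\le(A-1)^2$.

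For the other bound, take $v_r(a)=4ma$. Let $b_1<\dots<b_n$ be the distinct answers of a subject, so $n\le m$. Set
$$
u_s(b_1)=0,\qquad u_s(b_{i+1})=u_s(b_i)-(4i+2)(b_{i+1}-b_i),
$$
and set $u_s(a)=-4m(A-1)-2$ for the other answers. The range is at most $4Am$.

For a fact with answer $b_j$, take $\lambda=j/m\le1$ and write $h=u_s+\lambda v_r$. Then
$$
h(b_{i+1})-h(b_i)=(4j-4i-2)(b_{i+1}-b_i).
$$
This is at least $2$ for $i<j$ and at most $-2$ for $i\ge j$. An answer $a$ outside the row has $h(a)\le4j-2\le h(b_1)-2$. So $b_j$ leads in $h$ by at least $2\ge1+\lambda$, as required.

**Lower Bounds.** Suppose a model of range at most $B$ stores with margin the table whose rows are all the words in $[A]^R$.

*Step 1: All relations order the answers alike.* Fix $a\ne b$ and put $\Delta_r=v_r(a)-v_r(b)$. For $r\ne r'$, a row with $a$ at $r$ and $b$ at $r'$ gives $\lambda\Delta_r>\lambda'\Delta_{r'}$ for some $\lambda,\lambda'>0$. Thus $\Delta_r\le0$ implies $\Delta_{r'}<0$, and the same holds with $r$ and $r'$ exchanged. So the $\Delta_r$ are all positive or all negative.

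Relabel the answers so that every $v_r$ is strictly increasing, and put $g_i^r=v_r(i+1)-v_r(i)$.

*Step 2: A recursion along consecutive answers.* Fix a window $\{p,\dots,q\}\subseteq[A]$ with $1\le q-p\le m-1$. Draw a uniformly random injection $\pi$ from the window to $[R]$. Choose a subject $s$ whose answer to $\pi(i)$ is $i$ for each $i$ in the window. Write $\lambda_i=\lambda_{s,\pi(i)}$ and $d_i=u_s(i)-u_s(i+1)$.

For $p\le i<q$, the margins of the facts with answers $i+1$ and $i$ give, respectively,
$$
\lambda_{i+1}\big(g_i^{\pi(i+1)}-1\big)\ge d_i+1,\qquad d_i\ge1+\lambda_i\big(g_i^{\pi(i)}+1\big). \tag{5}
$$
In particular, $g_i^r>1$ for all $i$ and $r$.

*Step 3: Averaging over relations.* For a positive random variable, let $\mathrm{GM}(X)=\exp\mathbb E\log X$. This is monotone and multiplicative, and it is at most $\mathbb EX$. It is also superadditive, because
$$
\mathrm{GM}\Big(\frac X{X+Y}\Big)+\mathrm{GM}\Big(\frac Y{X+Y}\Big)\le1 .
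$$
With $r$ uniform on $[R]$, define $g_i=1+\mathrm{GM}(g_i^r-1)$. This does not depend on the window. Superadditivity gives $\mathrm{GM}(g_i^r+c)\ge g_i+c$ for $c\ge0$.

Put $\bar\lambda_i=\mathrm{GM}(\lambda_i)$ and $\alpha_i=1/(1+\bar\lambda_i)$. Each $\pi(i)$ is uniform on $[R]$. Combining the inequalities in (5) and taking geometric means yields
$$
\bar\lambda_{i+1}(g_i-1)\ge2+\bar\lambda_i(g_i+1).
$$
Equivalently,
$$
(\alpha_i-\alpha_{i+1})\,g_i\ge\alpha_i+\alpha_{i+1}. \tag{6}
$$

*Step 4: The general bound.* Let $t_i=g_i+\dots+g_{A-1}$, with $t_A=0$. For $i<A$, superadditivity gives
$$
t_i\le\mathrm{GM}\big(v_r(A)-v_r(i)\big)\le B .
$$
For $i<A$ in the window, the fact with answer $i$ beats the answer $A$, so $\lambda_i(v_{\pi(i)}(A)-v_{\pi(i)}(i))\le B$. Taking geometric means gives $\bar\lambda_it_i\le B$. Hence $t_i\le2B\alpha_i$ throughout the window.

By (6) and Lemma A.1,
$$
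1\le2\big(\sqrt{2B\alpha_i}-\sqrt{2B\alpha_{i+1}}\big)\big(\sqrt{t_i}-\sqrt{t_{i+1}}\big).
$$
Take square roots, sum over $p\le i<q$, and apply the Cauchy–Schwarz inequality:
$$
(q-p)^2\le2\sqrt{2B}\,\big(\sqrt{t_p}-\sqrt{t_q}\big).
$$
We can place $\lfloor\frac{A-1}{m-1}\rfloor\ge\frac{A-1}{2(m-1)}$ windows with $q-p=m-1$ end to end. Summing over them and using $t_1\le B$ gives
$$
\tfrac12(A-1)(m-1)\le2\sqrt2\,B .
$$
Thus $B\ge(A-1)(m-1)/6$.

*Step 5: The exact bound for $R\ge A$.* Use the single window $[A]$, and put $w_i=(g_i+1)/\alpha_i$. Inequality (6) is equivalent to $\alpha_i-\alpha_{i+1}\ge2/w_i$, so $\sum_i1/w_i\le\frac12$.

The second inequality in (5) gives
$$
w_i=g_i+1+\bar\lambda_i(g_i+1)\le g_i+\mathrm{GM}(d_i)\le g_i+\mathbb Ed_i .
$$
Both $\sum_ig_i$ and $\sum_id_i$ are at most $B$, so $\sum_iw_i\le2B$. By the Cauchy–Schwarz inequality,
$$
(A-1)^2\le\Big(\sum_iw_i\Big)\Big(\sum_i\frac1{w_i}\Big)\le B.\qquad∎
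$$
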